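# On Optimal Features for Interpolation in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model that fits noisy labels exactly pays for it in test error, and the size of this price depends on the distribution of the features. We determine the smallest possible price. With $n\ge2$ independent samples, $d\ge n+2$ features and noise variance at least $\sigma^2$, every interpolator has expected excess risk at least
$$\sigma^2\,\frac{n(d-2)}{d(d-n-1)},$$
for every feature distribution with finite second moments under which the data matrix has full rank. The bound is attained, and only when the whitened features are uniform on a sphere, up to sign. For $d\in\{n,n+1\}$ the expected risk is infinite for every such distribution. This proves, in the whole interpolating regime, a conjecture of Holzmüller (2021) that spherical features minimize the error caused by label noise in ridgeless regression. The best earlier distribution-free bound was $\sigma^2n/(d-n+1)$. We also compute the smallest minimax risk of interpolation over all feature distributions, identify a universal limit on the moments of the risk, and extend the lower bound to random and pretrained features.

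## 1 Introduction

The test error of ridgeless regression typically peaks when the number of features $d$ is close to the number of samples $n$, and falls again as $d$ grows (Belkin et al., 2019). This behaviour is well understood for particular feature distributions. For isotropic Gaussian features, label noise of variance $\sigma^2$ contributes exactly $\sigma^2n/(d-n-1)$ to the risk when $d\ge n+2$, and an infinite amount when $|d-n|\le1$ (Belkin, Hsu and Xu, 2020). Hastie et al. (2022) compute the limiting risk for linear images of vectors with independent coordinates. Under a related assumption, Bartlett et al. (2020) describe the covariance matrices for which overfitting is benign.

The features used in practice, such as the activations of a neural network, are far from having independent coordinates. Their distribution is also partly chosen by the practitioner. It is therefore natural to ask how far the peak can be lowered by a good choice of features together with a good choice of interpolator.

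The choice of interpolator is understood. Muthukumar et al. (2020) identified the interpolator of smallest risk, which is an oracle, and bounded its risk from below under distributional assumptions such as sub-Gaussianity. Amari et al. (2021) showed that preconditioning by the inverse covariance gives the best asymptotic variance among preconditioned gradient methods. Oravkin and Rebeschini (2021) showed that it gives the best variance among all interpolators, for every $n$ and $d$. After this optimization, what remains is $\sigma^2$ times the expected trace of the inverse Gram matrix of the whitened features.

The choice of features has remained open. Building on a bound of Mourtada (2022) for $n\ge d$, Holzmüller (2021) proved that the expected trace is at least $n/(d-n+1)$ for every distribution with almost surely full-rank data. He also computed it for the uniform distribution on the sphere, and put forward the hypothesis that this distribution is the best one. He verified the hypothesis for $n=1$ and for $d=1$. Ghosh and Belkin (2023) later gave a distribution-free bound for approximate interpolation, which equals $\sigma^2n/d$ for exact interpolation. Both bounds are finite at $d=n$. They leave room for features that remove the infinite peak, and for features that beat the Gaussian by a factor of three at $d=n+2$.

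In this paper we show that such features do not exist. We prove Holzmüller's conjecture for all $d\ge n$, and we show that the minimizer is unique up to sign whenever $2\le n\le d-2$. In particular, no feature distribution improves on the Gaussian by more than the factor $1-2/d$.

Why should a sharp bound hold without assumptions on the features? The earlier bound applies Jensen's inequality to the squared distance between one sample and the span of the others, and so ignores the fluctuations of this distance. We work with the off-diagonal entries of the inverse Gram matrix. Once all samples but two are fixed, the negative of the corresponding entry is a positive definite kernel in the remaining two. Independent samples from one distribution can only correlate nonnegatively under such a kernel, and this forces the fluctuations that the earlier bound misses. Kernels that are positive definite in two variables when the others are fixed originate in bounds for spherical codes (Bachoc and Vallentin, 2008). Bilyk et al. (2023) used them to optimize expected squared volumes over probability measures on the sphere.

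## 2 Problem setup

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of a pair $(x,y)\in\mathbb R^d\times\mathbb R$ with finite second moments. We assume that $\Sigma=\mathbb E(xx^T)$ is invertible. The features need not be centered, and $\mathbb E(y|x)$ need not be linear. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$, and the vectors $Y,\xi\in\mathbb R^n$ have entries $y_i$ and $\xi_i=y_i-\mathbb E(y_i|x_i)$.

The whitened features are $z_i=\Sigma^{-1/2}x_i$. We denote their law by $\mu$ and set $Z=X\Sigma^{-1/2}$. Note that $\mathbb E\|z_i\|^2=d$. Unless stated otherwise, $2\le n\le d$ and the following conditions hold.

**Assumption 1.** The matrix $X$ has full rank with probability one.

**Assumption 2.** There is $\sigma>0$ such that $\operatorname{Var}(y|x)\ge\sigma^2$ almost surely.

These are the assumptions of Holzmüller (2021). For $n\le d$, the first says that every vector of labels can be fitted. We call the noise *homoscedastic* if $\operatorname{Var}(y|x)=\sigma^2$ almost surely.

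The risk of $w\in\mathbb R^d$ is $R(w)=\mathbb E(\langle w,x\rangle-y)^2$. It has a unique minimizer $w^\star$, and
$$R(w)-R(w^\star)=\|w-w^\star\|_\Sigma^2,\qquad\text{where }\|w\|_\Sigma^2=w^T\Sigma w.$$
For a random vector $w$, we define the expected excess risk and the variance by
$$\mathcal E(w)=\mathbb E\|w-w^\star\|_\Sigma^2,\qquad V(w)=\mathbb E\|w-\mathbb E(w|X)\|_\Sigma^2 .$$
We set $V(w)=\infty$ if the conditional expectation does not exist.

## 3 The price of interpolation

An *interpolator* is any random vector $w$ with $Xw=Y$ almost surely. It may depend on the data, on their distribution and on additional randomness. Three examples are
$$w_{\ell_2}=X^\dagger Y,\qquad w_V=\Sigma^{-1/2}Z^\dagger Y,\qquad w_b=w^\star+\Sigma^{-1/2}Z^\dagger(Y-Xw^\star).$$
The first is the minimum-norm interpolator, and $V(w_{\ell_2})$ is the quantity in Holzmüller's conjecture. The second requires knowledge of $\Sigma$, and the third is an oracle.

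**Definition 1.** Let $Z$ have $n$ independent rows with law $\mu$. The *price of interpolation* under $\mu$ is
$$T_n(\mu)=\mathbb E\operatorname{Tr}\big((ZZ^T)^{-1}\big)\in(0,\infty].$$

Every interpolator satisfies
$$\mathcal E(w)\ge\sigma^2T_n(\mu)\qquad\text{and}\qquad V(w)\ge\sigma^2T_n(\mu).\tag{1}$$
The argument for the first inequality is that of Muthukumar et al. (2020), and the second is Proposition 3 of Oravkin and Rebeschini (2021) adapted to our noise model. We recall it for completeness.

Every solution of $Za=\eta$ has $\|a\|^2\ge\eta^T(ZZ^T)^{-1}\eta$, with equality only for $a=Z^\dagger\eta$. Apply this to $a=\Sigma^{1/2}(w-w^\star)$ with $\eta=Y-Xw^\star$, and to $a=\Sigma^{1/2}(w-\mathbb E(w|X))$ with $\eta=\xi$. In both cases $\mathbb E(\eta\eta^T|X)\succeq\sigma^2I_n$, which gives (1). For homoscedastic noise we have $V(w_V)=\sigma^2T_n(\mu)$. If in addition $\mathbb E(y|x)$ is linear, then $\mathcal E(w_b)=\sigma^2T_n(\mu)$.

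The problem is therefore to minimize $T_n(\mu)$. Changing the sign of a row of $Z$ does not change the trace, so a minimizer can only be unique in the following sense.

**Definition 2.** The law of $z$ is *uniform up to sign* if $\varepsilon z$ is uniformly distributed on the sphere of radius $\sqrt d$, where $\varepsilon$ is an independent fair sign.

Suppose that $\mu$ is uniform up to sign. The $i$th diagonal entry of $(ZZ^T)^{-1}$ is the inverse squared distance from $z_i$ to the span of the other rows. This squared distance is distributed as
$$d\cdot\operatorname{Beta}\Big(\frac{d-n+1}2,\frac{n-1}2\Big).\tag{2}$$
Hence, as in Theorem 11 of Holzmüller (2021), $T_n(\mu)$ equals
$$T^\star_{n,d}=\begin{cases}\dfrac nd\Big(1+\dfrac{n-1}{d-n-1}\Big)=\dfrac{n(d-2)}{d(d-n-1)},& d\ge n+2,\\[2mm] \infty,& d\in\{n,n+1\}.\end{cases}\tag{3}$$

## 4 Main results

Our first result shows that (3) is the minimum. All proofs are in the supplementary material.

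**Proposition 1.** Let $2\le n\le d$, and let $\mu$ be any law on $\mathbb R^d$ under which $Z$ has rank $n$ almost surely. If $d\in\{n,n+1\}$, then $T_n(\mu)=\infty$. If $d\ge n+2$, then
$$T_n(\mu)\ \ge\ n\,\mathbb E\|z\|^{-2}+\frac{n(n-1)}{d-n-1}\big(\mathbb E\|z\|^{-1}\big)^2.\tag{4}$$
In particular, if $\mathbb E\|z\|^2=d$, then $T_n(\mu)\ge T^\star_{n,d}$.

The idea is easiest to see for unit vectors. Write $G=ZZ^T$ and $P=G^{-1}$. The identity $\operatorname{Tr}(PG)=n$ gives
$$\operatorname{Tr}P=n+\sum_{i\ne j}(-P_{ij}G_{ij}).$$
Fix all samples other than $z_i$ and $z_j$. The summand then splits into two positive definite kernels. The first is the squared cotangent of an angle in dimension $d-n+2$, and its mean is smallest for uniform directions. The second has nonnegative mean under every law, and mean zero under the uniform law. For vectors of unequal length, an inequality of Fiedler (1961) replaces the identity.

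We next determine the cases of equality.

**Proposition 2.** Let $2\le n\le d-2$, and consider laws as in Proposition 1 with $\mathbb E\|z\|^2=d$. Then $T_n(\mu)=T^\star_{n,d}$ if and only if $\mu$ is uniform up to sign. Moreover, if $T_n(\mu_j)\to T^\star_{n,d}$, then the law of $\varepsilon z$ under $\mu_j$ converges weakly to the uniform law on the sphere of radius $\sqrt d$.

This does not follow directly from the proof of Proposition 1. Equality there only describes $\mu$ relative to random subspaces that are themselves drawn from $\mu$. We recover $\mu$ by showing that an associated logarithmic potential is invariant under rotations.

Combined with (1), the two propositions settle the statistical question.

**Proposition 3.** Under Assumptions 1 and 2, every interpolator satisfies
$$\mathcal E(w)\ge\sigma^2T^\star_{n,d}\qquad\text{and}\qquad V(w)\ge\sigma^2T^\star_{n,d}.$$
For $d\ge n+2$, the following also hold.

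1. Equality in either bound forces $\mu$ to be uniform up to sign. For such $\mu$, with homoscedastic noise and linear $\mathbb E(y|x)$, the bounds are attained by $w_b$ and $w_V$ respectively.
2. For homoscedastic noise, $V(w_{\ell_2})=\sigma^2T^\star_{n,d}$ if and only if $\varepsilon x$ is uniformly distributed on a sphere centered at the origin.

Thus Holzmüller's conjecture holds for every $d\ge n$.

The interpolator $w_b$ uses $w^\star$. The optimum can also be computed for interpolators that must learn the signal from the data. Let $y=\langle w^\star,x\rangle+\xi$, where the noise is independent of $x$ and has a fixed law with mean zero and variance $\sigma^2$. For a feature distribution $\mathcal P_x$ and a radius $r\ge0$, define
$$\mathcal M(\mathcal P_x)=\inf_w\ \sup_{\|w^\star\|_\Sigma\le r}\mathcal E(w).$$
The infimum runs over interpolators that are measurable functions of $(X,Y)$. They may depend on $\mathcal P_x$, on $r$ and on the law of the noise.

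**Proposition 4.** Let $2\le n\le d-2$. Under Assumption 1,
$$\mathcal M(\mathcal P_x)\ \ge\ r^2\Big(1-\frac nd\Big)+\sigma^2\,\frac{n(d-2)}{d(d-n-1)},$$
with equality if and only if $\mu$ is uniform up to sign. In that case $w_V$ is minimax among interpolators.

## 5 Comparison of lower bounds

### 5.1 The height of the peak

For $d\ge n+2$, the ratio of our bound to that of Holzmüller (2021) is
$$\frac{T^\star_{n,d}}{n/(d-n+1)}=1+\frac{2(n-1)}{d(d-n-1)}.$$
The improvement is strict for every $n\ge2$. It is of lower order far from the interpolation threshold, tends to a factor of three at $d=n+2$, and is infinite for $d\le n+1$. The table gives the values for $n=100$ and $\sigma^2=1$.

| $d$ | 100 | 101 | 102 | 103 | 110 | 200 |
|---|---|---|---|---|---|---|
| Ghosh and Belkin (2023) | 1.00 | 0.99 | 0.98 | 0.97 | 0.91 | 0.50 |
| Holzmüller (2021) | 100 | 50.0 | 33.3 | 25.0 | 9.09 | 0.99 |
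| Exact minimum (Proposition 3) | $\infty$ | $\infty$ | 98.0 | 49.0 | 10.91 | 1.00 |
| Gaussian features | $\infty$ | $\infty$ | 100 | 50.0 | 11.11 | 1.01 |

Independence of the samples is essential. Take $n$ rows of a uniformly random orthogonal matrix and scale them by $\sqrt d$. They are exchangeable and each is uniform on the sphere, yet $\operatorname{Tr}((ZZ^T)^{-1})=n/d$.

### 5.2 Diverging moments

The infinite peak is one instance of a heavy tail that no feature distribution avoids.

**Proposition 5.** Under Assumption 1, the following hold.

1. If $2\le n\le d$, then $\mathbb E\big[\operatorname{Tr}((ZZ^T)^{-1})^s\big]=\infty$ for every $s\ge(d-n+1)/2$. If $\mu$ is uniform up to sign, all moments of smaller positive order are finite.
2. If $d\ge2$ and $n=d+1$, then $\mathbb E\operatorname{Tr}((Z^TZ)^{-1})=\infty$.

For $n\ge d$, Assumption 2 gives $V(X^\dagger Y)\ge\sigma^2\mathbb E\operatorname{Tr}((Z^TZ)^{-1})$. So when $n,d\ge2$, ridgeless regression has infinite variance on the whole window $|d-n|\le1$ for every admissible distribution, as it does for the Gaussian. A related universal bound on the lower tail of sample covariance matrices is given by Mourtada (2022).

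## 6 Random features regression

Our bounds do not depend on the feature distribution, so they persist when the features are random. Let $(t_i,y_i)$ be independent copies of $(t,y)\in\mathbb R^k\times\mathbb R$, where $\mathbb Ey^2<\infty$ and $\operatorname{Var}(y|t)\ge\sigma^2$. Write $f^\star(t)=\mathbb E(y|t)$. Let $\phi_\Theta:\mathbb R^k\to\mathbb R^d$ be a feature map whose parameter $\Theta$ is independent of the sample and of the test point $t$. This covers random features, finite-width tangent features, and representations trained on separate data.

**Proposition 6.** Let $2\le n\le d$. Suppose that, almost surely, $\mathbb E(\|\phi_\Theta(t)\|^2|\Theta)<\infty$ and $\phi_\Theta(t_1),\dots,\phi_\Theta(t_n)$ are linearly independent. Then every $w$ that is computed from $\Theta$ and the sample, and satisfies $\langle w,\phi_\Theta(t_i)\rangle=y_i$ for all $i$, obeys
$$\mathbb E\big(\langle w,\phi_\Theta(t)\rangle-f^\star(t)\big)^2\ \ge\ \sigma^2T^\star_{n,d}.$$
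If $t$ has no atoms, $f^\star=0$ and $\operatorname{Var}(y|t)=\sigma^2$, then the minimum-norm interpolator attains equality for some deterministic measurable feature map.

The feature maps that attain equality are typically irregular. If $k<d-1$, the image of a locally Lipschitz map on $\mathbb R^k$ has Hausdorff dimension less than $d-1$, so it cannot carry a law that is uniform up to sign. See Holzmüller (2021, Proposition J.2) for feature maps built from space-filling curves.

## 7 Conclusion

We determined the least error that label noise can cause in an interpolating linear model, over all feature distributions and all interpolators. The optimum has a closed form for every $n$ and $d$. It is infinite next to the interpolation threshold, and elsewhere it is attained only by features that are uniform on a sphere after whitening, up to sign.

Holzmüller's conjecture also concerns ordinary least squares with $n>d$, where interpolation is impossible. Proposition 5 covers $n=d+1$, but we do not settle the range $n\ge d+2$. We also do not treat ridge regression or approximate interpolation. In these settings, conditioning on $n-2$ samples leaves an anisotropic quadratic form in place of an orthogonal projection, and our comparison with uniform directions is no longer tight.

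## A Supplementary Material

### A.1 Two classical inequalities

Let $m\ge2$, let $U,U'$ be independent and uniform on the unit sphere of $\mathbb R^m$, and set $c_k(m)=\mathbb E\langle U,U'\rangle^{2k}$. The variable $1-\langle U,U'\rangle^2$ has the law $\operatorname{Beta}(\frac{m-1}2,\frac12)$. Therefore
$$\mathbb E\big(1-\langle U,U'\rangle^2\big)^{-s}=\infty\qquad\text{for }s\ge\frac{m-1}2,\tag{5}$$
and, for $m\ge4$,
$$\sum_{k\ge1}c_k(m)=\mathbb E\frac1{1-\langle U,U'\rangle^2}-1=\frac1{m-3}.\tag{6}$$

The first lemma is a weighted form of the inequality of Sidelnikov (1974); see also Welch (1974). Tensors carry the Euclidean norm.

**Lemma 1.** Let $(\theta,h)$ and $(\theta',h')$ be independent and identically distributed, where $\theta$ is a unit vector in $\mathbb R^m$ and $h\ge0$ is integrable. For every integer $k\ge0$,
$$\mathbb E\big[hh'\langle\theta,\theta'\rangle^{2k}\big]-(\mathbb Eh)^2c_k(m)=\big\|\mathbb E[h\,\theta^{\otimes2k}]-(\mathbb Eh)\,\mathbb EU^{\otimes2k}\big\|^2\ge0.$$
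If $h=1$, the law of $\theta$ is symmetric, and equality holds for every $k$, then $\theta$ is uniform.

*Proof.* Expand the square. Use $\langle a^{\otimes j},b^{\otimes j}\rangle=\langle a,b\rangle^j$, and note that $\mathbb E\langle a,U\rangle^{2k}=c_k(m)$ for every unit vector $a$. In the case of equality, $\theta$ and $U$ have the same even moments, and their odd moments vanish. A compactly supported law is determined by its moments. ∎

The second lemma is due to Fiedler (1961).

**Lemma 2.** Let $G\in\mathbb R^{n\times n}$ be positive definite and let $P=G^{-1}$. For every $g\in\mathbb R^n$,
$$\sum_{i,j}g_ig_jP_{ij}G_{ij}\ge\sum_ig_i^2.$$

*Proof.* Let $N=G^{-1/2}\operatorname{diag}(g)\,G^{1/2}$. The left side is $\operatorname{Tr}(NN^T)$ and the right side is $\operatorname{Tr}(N^2)$. Their difference is $\frac12\|N-N^T\|_F^2$. ∎

### A.2 Proof of Proposition 1

Write $G=ZZ^T$, $P=G^{-1}$ and $m=d-n+2$.

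**Step 1: conditioning on all samples but two.** Let $\mathcal F$ be the $\sigma$-algebra generated by $z_3,\dots,z_n$, and let $L$ be the span of these vectors. For $n=2$ we take $L=\{0\}$. Almost surely, $L^\perp$ has dimension $m$. Let $\Pi$ be the orthogonal projection onto $L^\perp$. For $i=1,2$, define
$$v_i=\Pi z_i,\qquad\theta_i=\frac{v_i}{\|v_i\|},\qquad b_i=\frac{z_i-v_i}{\|v_i\|},\qquad\rho=\langle\theta_1,\theta_2\rangle.$$
Since $Z$ has rank $n$, we have $v_i\ne0$ and $|\rho|<1$ almost surely. Moreover, $z_i=\|v_i\|(\theta_i+b_i)$ with $\theta_i\in L^\perp$ and $b_i\in L$. Given $\mathcal F$, the triples $(z_1,\theta_1,b_1)$ and $(z_2,\theta_2,b_2)$ are independent and identically distributed.

By the Schur complement formula, the upper left $2\times2$ block of $P$ is the inverse of the Gram matrix of $v_1,v_2$. Thus, for $i=1,2$,
$$P_{ii}=\frac1{\|v_i\|^2(1-\rho^2)},\qquad P_{12}=\frac{-\rho}{\|v_1\|\|v_2\|(1-\rho^2)},\qquad G_{12}=\|v_1\|\|v_2\|\big(\rho+\langle b_1,b_2\rangle\big).\tag{7}$$
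In particular,
$$\frac1{\|v_1\|\|v_2\|(1-\rho^2)}=\sqrt{P_{11}P_{22}}\le\operatorname{Tr}P.\tag{8}$$

**Step 2: divergence.** Let $s\ge(m-1)/2$ and $h_i=\min\{1,\|z_i\|^{-s}\}>0$. Since $\|v_i\|\le\|z_i\|$, inequality (8) gives
$$(\operatorname{Tr}P)^s\ge h_1h_2(1-\rho^2)^{-s}.$$
The function $(1-\rho^2)^{-s}$ is a power series in $\rho^2$ with nonnegative coefficients. Apply Lemma 1 in $L^\perp$ to each term, conditionally on $\mathcal F$. By (5),
$$\mathbb E(\operatorname{Tr}P)^s\ge(\mathbb Eh_1)^2\,\mathbb E\big(1-\langle U,U'\rangle^2\big)^{-s}=\infty.\tag{9}$$
If $d\in\{n,n+1\}$, then $m\le3$ and we may take $s=1$. Hence $T_n(\mu)=\infty$.

**Step 3: reduction to one off-diagonal entry.** Now let $d\ge n+2$, so that $m\ge4$. We may assume that $\mathbb E\operatorname{Tr}P<\infty$. Set $g_i=\|z_i\|^{-1}$. By (7) we have $g_1^2\le\|v_1\|^{-2}\le P_{11}$, so $g_1$ and $\|v_1\|^{-1}$ are square integrable. As $g_i^2G_{ii}=1$, Lemma 2 gives
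$$\operatorname{Tr}P\ \ge\ \sum_ig_i^2-\sum_{i\ne j}g_ig_jP_{ij}G_{ij}.$$
By (7), we have $-g_1g_2P_{12}G_{12}=A+B$, where
$$A=g_1g_2\sum_{k\ge1}\rho^{2k},\qquad B=g_1g_2\langle b_1,b_2\rangle\sum_{k\ge0}\rho^{2k+1}.$$
Both $g_i$ and $g_i\|b_i\|$ are at most $\|v_i\|^{-1}$. By (8), the absolute values of the terms of either series therefore sum to at most $\operatorname{Tr}P$. So $A$ and $B$ are integrable, and both series may be integrated term by term. By exchangeability,
$$T_n(\mu)\ \ge\ n\,\mathbb Eg_1^2+n(n-1)\,(\mathbb EA+\mathbb EB).\tag{10}$$

**Step 4: positivity.** Lemma 1 and (6) give
$$\mathbb E(A|\mathcal F)\ \ge\ (\mathbb Eg_1)^2\sum_{k\ge1}c_k(m)=\frac{(\mathbb Eg_1)^2}{d-n-1}.\tag{11}$$
The $k$th term of $B$ is the inner product of the tensors $g_i\,\theta_i^{\otimes(2k+1)}\otimes b_i$ for $i=1,2$. These tensors are integrable, and they are independent and identically distributed given $\mathcal F$. Hence
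$$\mathbb E(B|\mathcal F)=\sum_{k\ge0}\Big\|\mathbb E\big(g_2\,\theta_2^{\otimes(2k+1)}\otimes b_2\,\big|\,\mathcal F\big)\Big\|^2\ \ge\ 0.\tag{12}$$
Substituting (11) and (12) into (10) proves (4).

Finally, by Jensen's inequality, both $\mathbb E\|z\|^{-2}$ and $(\mathbb E\|z\|^{-1})^2$ are at least $1/\mathbb E\|z\|^2$. Comparing with (3), we obtain
$$T_n(\mu)\ \ge\ \frac d{\mathbb E\|z\|^2}\,T^\star_{n,d}.\tag{13}$$
This completes the proof. ∎

### A.3 Proof of Proposition 2

Laws that are uniform up to sign attain $T^\star_{n,d}$ by (2). Conversely, suppose that $T_n(\mu)=T^\star_{n,d}$.

**Step 1: consequences of equality.** Equality in (13) forces $\mathbb E\|z\|^{-2}=1/d$, so $\|z\|^2=d$ almost surely. Replace $z$ by $\varepsilon z/\sqrt d$. We may then assume that $\mu$ is a symmetric law on the unit sphere with
$$T_n(\mu)=n+\frac{n(n-1)}{d-n-1},$$
and we must show that $\mu$ is uniform.

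We keep the notation of Section A.2, where now $g_i=1$. By (10), both (11) and (12) are equalities almost surely. This has two consequences.

**(a)** Given $\mathcal F$, the vector $\theta_2$ is uniform on the unit sphere of $L^\perp$. This is the equality case of Lemma 1.

**(b)** We have $\mathbb E(b_2|\theta_2,\mathcal F)=0$. Indeed, $\mathbb E(\theta_2^{\otimes j}\otimes b_2|\mathcal F)$ vanishes for odd $j$ by (12). It vanishes for even $j\ge0$ because $z_2\mapsto-z_2$ preserves $\mu$ and changes the signs of both $\theta_2$ and $b_2$. So, for almost every $(z_3,\dots,z_n)$, the finite vector measure $C\mapsto\mathbb E(b_2\mathbf 1\{\theta_2\in C\}|\mathcal F)$ on the sphere annihilates all polynomials. It is zero by the Stone–Weierstrass theorem.

**Step 2: a logarithmic potential.** Let $H=\operatorname{span}(z_2,\dots,z_n)$. For a fixed unit vector $u$, define
$$\psi(u)=\mathbb E\log\operatorname{dist}(u,H)^2\in[-\infty,0].$$
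The average of $\psi$ over the uniform law is
$$\kappa=\mathbb E\log\operatorname{Beta}\Big(\frac{d-n+1}2,\frac{n-1}2\Big),$$
which is finite and does not depend on $\mu$.

**Claim.** We have $\psi(u)\ge\kappa$ for every unit vector $u$.

To prove the claim, let $u$ be uniform on the unit sphere and independent of $z_2,\dots,z_n$. The vectors $u,z_2,\dots,z_n$ are almost surely linearly independent. Let $a_1,\dots,a_n$ be the dual basis of their span. Explicitly, $a_i=q_i/\|q_i\|^2$, where $q_i$ is the component of the $i$th vector orthogonal to all the others.

The matrix $a_1u^T+\sum_{i\ge2}a_iz_i^T$ is the orthogonal projection onto the span, so it is symmetric. Consequently, for every skew-symmetric matrix $\Omega$,
$$\langle a_1,\Omega u\rangle=-\sum_{i=2}^n\langle a_i,\Omega z_i\rangle.\tag{14}$$

We first check that the terms of (14) are integrable. We have $\|a_1\|=1/\operatorname{dist}(u,H)$, which is integrable because $H$ has codimension at least three. Let $\Pi'$ be the orthogonal projection onto $(L+\mathbb Ru)^\perp$. Then $q_2=\|v_2\|\,\Pi'\theta_2$, so
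$$\|a_2\|=\frac1{\|v_2\|\,\|\Pi'\theta_2\|},\qquad a_2z_2^T=\frac{\Pi'\theta_2\,\theta_2^T}{\|\Pi'\theta_2\|^2}+\frac{\Pi'\theta_2\,b_2^T}{\|\Pi'\theta_2\|^2}.\tag{15}$$
Given $z_2,\dots,z_n$, the direction of $\Pi u$ is uniform in $L^\perp$. Hence $\|\Pi'\theta_2\|^2$ has conditional law $\operatorname{Beta}(\frac{m-1}2,\frac12)$. Since $m\ge4$ and $\|v_2\|^{-1}$ is integrable, $\|a_2\|$ is integrable. Each of the two matrices on the right of (15) has norm at most $\|a_2\|$.

Now condition on $u$ and $\mathcal F$. The second matrix in (15) has conditional mean zero, by (b) and the independence of $u$. For the first matrix, write $\theta_2$ as $\Pi'\theta_2$ plus a multiple of $\Pi u$. By (a), changing the sign of that multiple preserves the conditional law of $\theta_2$. The first matrix therefore has the same conditional mean as
$$\frac{(\Pi'\theta_2)(\Pi'\theta_2)^T}{\|\Pi'\theta_2\|^2},$$
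which is symmetric. It follows that $\mathbb E(\langle a_2,\Omega z_2\rangle|u)=0$. By exchangeability the same holds for every $i\ge2$, and (14) yields
$$\mathbb E\big(\langle a_1,\Omega u\rangle\,\big|\,u\big)=0\quad\text{almost surely}.\tag{16}$$

Next let $u_t=e^{t\Omega}u$, and write $a_1(u_t)$ for the vector $a_1$ computed with $u_t$ in place of $u$. Each $u_t$ is uniform and independent of $H$, so
$$\mathbb E\int_0^1\frac{dt}{\operatorname{dist}(u_t,H)}<\infty.$$
The distance is a Lipschitz function of $t$. Almost surely it therefore has no zero in $[0,1]$, and differentiation gives
$$\log\operatorname{dist}(e^\Omega u,H)^2-\log\operatorname{dist}(u,H)^2=2\int_0^1\langle a_1(u_t),\Omega u_t\rangle\,dt.$$
Take the expectation over $H$. By Fubini's theorem and (16), we get $\psi(e^\Omega u)=\psi(u)$ for almost every $u$. Every element of $SO(d)$ has the form $e^\Omega$. Averaging over the Haar measure shows that $\psi=\kappa$ almost everywhere, and in particular on a dense set.

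Finally, $u\mapsto\log\operatorname{dist}(u,H)^2$ is a continuous map into $[-\infty,0]$. By Fatou's lemma, $\psi$ is upper semicontinuous. Hence $\psi\ge\kappa$ everywhere, and the claim is proved.

**Step 3: identification of the law.** For $j=2,\dots,n$, project $z_1$ and $z_j$ onto the orthogonal complement of $\operatorname{span}(z_2,\dots,z_{j-1})$, which has dimension $d-j+2$. Let $\rho_j$ be the cosine of the angle between the two projections. Then $\operatorname{dist}(z_1,H)^2=\prod_{j=2}^n(1-\rho_j^2)$, and so
$$-\mathbb E\psi(z_1)=\sum_{j=2}^n\sum_{k\ge1}\frac{\mathbb E\rho_j^{2k}}k.$$
The same formula, applied to the uniform law, reads
$$-\kappa=\sum_{j=2}^n\sum_{k\ge1}\frac{c_k(d-j+2)}k.$$
Given $z_2,\dots,z_{j-1}$, the two projections are independent and identically distributed. Lemma 1 thus gives $\mathbb E\rho_j^{2k}\ge c_k(d-j+2)$ for all $j$ and $k$. On the other hand, the claim gives $-\mathbb E\psi(z_1)\le-\kappa<\infty$. All these inequalities must therefore be equalities. For $j=2$, this says that $\mathbb E\langle z_1,z_2\rangle^{2k}=c_k(d)$ for every $k$. By Lemma 1, $\mu$ is uniform.

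**Step 4: minimizing sequences.** Return to the normalization $\mathbb E\|z\|^2=d$, and suppose that $T_n(\mu_j)\to T^\star_{n,d}$. The symmetrized laws are tight. Let $\nu$ be a weak limit point. It is symmetric and has second moment at most $d$.

The function $Z\mapsto\operatorname{Tr}((ZZ^T)^{-1})$, extended by $+\infty$ to matrices of deficient rank, is nonnegative and lower semicontinuous. Hence $T_n(\nu)\le T^\star_{n,d}$, and in particular $Z$ has rank $n$ almost surely under $\nu$. By (13), the second moment of $\nu$ equals $d$ and $T_n(\nu)=T^\star_{n,d}$. By Steps 1 to 3, $\nu$ is uniform. Every limit point is the same, so the sequence converges. ∎

### A.4 Proof of Proposition 3

The lower bounds follow from (1) and Proposition 1. If either is an equality and $d\ge n+2$, then $T_n(\mu)=T^\star_{n,d}$, and Proposition 2 applies. Attainment by $w_b$ and $w_V$ was noted after (1). This proves the first part.

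For the second part, homoscedasticity gives $V(w_{\ell_2})=\sigma^2\,\mathbb E\|\Sigma^{1/2}X^\dagger\|_F^2$. The matrix $\Sigma^{1/2}X^\dagger$ is a right inverse of $Z$, and $Z^\dagger$ is the unique right inverse of least Frobenius norm. So $V(w_{\ell_2})=\sigma^2T^\star_{n,d}$ holds exactly when $\mu$ is uniform up to sign and $\Sigma^{1/2}X^\dagger=Z^\dagger$ almost surely. Both conditions hold if $\varepsilon x$ is uniform on a sphere centered at the origin.

Conversely, suppose that both conditions hold, and let $W$ be the row space of $Z$. The range of $Z^\dagger$ is $W$ and the range of $\Sigma^{1/2}X^\dagger$ is $\Sigma W$. Thus $\Sigma W=W$ almost surely. The subspace $W$ is uniformly distributed among subspaces of dimension $n$, and invariance under $\Sigma$ is a closed condition. Hence every subspace of dimension $n$ is invariant. Since $n<d$, every line is an intersection of such subspaces. Every nonzero vector is then an eigenvector, so $\Sigma$ is a multiple of the identity and $\varepsilon x$ is uniform on a sphere. ∎

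### A.5 Proof of Proposition 4

We bound the supremum from below by an average. Let $\alpha=\Sigma^{1/2}w^\star$ be uniform on the sphere of radius $r$, independently of $X$ and $\xi$. For an interpolator $w=w(X,Y)$, put $\widehat\alpha=\Sigma^{1/2}w$. Let $Q=I_d-Z^\dagger Z$ be the projection onto the kernel of $Z$. From $Z(\widehat\alpha-\alpha)=\xi$ we get
$$\|\widehat\alpha-\alpha\|^2=\|Z^\dagger\xi\|^2+\|Q\widehat\alpha-Q\alpha\|^2.\tag{17}$$
The first term has mean $\sigma^2T_n(\mu)$.

Given $X$ and $\xi$, the reflection $\alpha\mapsto(I_d-2Q)\alpha$ preserves the law of $\alpha$. It leaves $Y$, and hence $\widehat\alpha$, unchanged, and it reverses $Q\alpha$. By the parallelogram law,
$$\mathbb E\|Q\widehat\alpha-Q\alpha\|^2=\tfrac12\,\mathbb E\big(\|Q\widehat\alpha-Q\alpha\|^2+\|Q\widehat\alpha+Q\alpha\|^2\big)\ \ge\ \mathbb E\|Q\alpha\|^2=r^2\Big(1-\frac nd\Big).$$
Therefore $\mathcal M(\mathcal P_x)\ge r^2(1-n/d)+\sigma^2T_n(\mu)$. Propositions 1 and 2 give the stated bound, and show that it is strict unless $\mu$ is uniform up to sign.

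If $\mu$ is uniform up to sign, then $\mathbb EQ=(1-n/d)I_d$. For $w=w_V$ we have $Q\widehat\alpha=0$. By (17), for every fixed $w^\star$,
$$\mathcal E(w_V)=\Big(1-\frac nd\Big)\|w^\star\|_\Sigma^2+\sigma^2T^\star_{n,d}.$$
Taking the supremum over $\|w^\star\|_\Sigma\le r$ matches the lower bound. ∎

### A.6 Proof of Proposition 5

The divergence in the first part is (9), since $(m-1)/2=(d-n+1)/2$. If $\mu$ is uniform up to sign, then by (2) each diagonal entry of $P$ has finite moments of every smaller positive order. So does $\operatorname{Tr}P$.

For the second part, let $n=d+1$. Assumption 1 implies that $\mu$ gives no mass to any linear hyperplane. Hence $z_4,\dots,z_n$ almost surely span a subspace of dimension $d-2$. Condition on these vectors, and let $v_1,v_2,v_3$ be the projections of $z_1,z_2,z_3$ onto the orthogonal plane. They are independent and identically distributed with $\mathbb E\|v_i\|^2=2$. By Markov's inequality, $\|v_i\|\le2$ with probability at least $1/2$.

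For an integer $N\ge2$, use $N$ equally spaced lines through the origin to partition the disc of radius $2$ into $N$ pairs of opposite sectors of angle $\pi/N$. Let $p_1,\dots,p_N$ be the probabilities of these pairs. By convexity, all three vectors fall in the same pair with probability
$$\sum_jp_j^3\ \ge\ \frac{(\sum_jp_j)^3}{N^2}\ \ge\ \frac1{8N^2}.$$
On this event, let $a$ be a unit vector in the plane, perpendicular to one of the two lines that bound the pair. Then $|\langle a,z_i\rangle|\le2\pi/N$ for $i\le3$, and $\langle a,z_i\rangle=0$ for $i\ge4$. The smallest eigenvalue of $Z^TZ$ is therefore at most $12\pi^2/N^2$. Writing $S=\operatorname{Tr}((Z^TZ)^{-1})$, we obtain
$$\mathbb P\Big(S\ge\frac{N^2}{12\pi^2}\Big)\ge\frac1{8N^2}\qquad\text{for all }N\ge2.$$
So $t\,\mathbb P(S\ge t)$ does not tend to zero as $t\to\infty$, and $\mathbb ES=\infty$. ∎

### A.7 Proof of Proposition 6

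Condition on $\Theta$ and set $x=\phi_\Theta(t)$. By the law of total variance, $\operatorname{Var}(y|x)\ge\sigma^2$. The vector $x$ lies almost surely in the range of its second moment matrix. This range has some dimension $d'$ with $n\le d'\le d$, and on it the setup of Section 2 applies.

The regression function has risk no larger than that of the best linear predictor. Hence, by Proposition 3,
$$\mathbb E\Big[\big(\langle w,\phi_\Theta(t)\rangle-f^\star(t)\big)^2\,\Big|\,\Theta\Big]\ \ge\ \mathbb E\big[R(w)-R(w^\star)\,\big|\,\Theta\big]\ \ge\ \sigma^2T^\star_{n,d'}.$$
The first expression in (3) shows that $T^\star_{n,d'}\ge T^\star_{n,d}$. Taking the expectation over $\Theta$ proves the bound.

If $t$ has no atoms, the isomorphism theorem for standard probability spaces provides a measurable map $\phi$ such that $\phi(t)$ is uniform on the sphere of radius $\sqrt d$. When $f^\star=0$ and $\operatorname{Var}(y|t)=\sigma^2$, the minimum-norm interpolator for these features has error $\mathbb E\|Z^\dagger\xi\|^2=\sigma^2T^\star_{n,d}$. ∎
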